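# Truthful Algorithms for Maximizing Accessibility Improvement on Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a facility accessibility improvement problem (FAIP), a planner adds up to k edges to an unweighted network with m nodes to bring n clients closer to a fixed facility. Algorithms for FAIPs are analyzed by the cost that remains, but evaluated in experiments by the cost they remove. We ask how much of the best possible decrease in total cost can be guaranteed when client locations are private. On trees, we give a truthful O(log n)-approximation for every k. We also prove an Ω(log(n/k)) lower bound on trees, so the order is tight when k ≤ n^{1−ε} for a fixed ε > 0. On general networks, we obtain ratio O(Δ² log m) when k ≥ log₂ m, where Δ is the eccentricity of the facility, and ratio O(√(n/k) log²(nm)) for every k. These two algorithms take time exponential in k. All of our algorithms are randomized and truthful in expectation. The truthful algorithms previously proposed for FAIPs have ratio Ω(n/k), even on trees of depth three.**

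***Index Terms*—network, mechanism design, approximation algorithms, improvement ratio**

## I. Introduction

A hospital or a school can rarely be moved once it is built, but the network around it can be extended. Berman, Ingco, and Odoni [2] modeled this task as network modification. Thach, Wang, and Chan [1] study the version in which k edges are added to an unweighted network, called the *facility accessibility improvement problem* (FAIP). They give approximation algorithms for the total accessibility cost (TAC), which is the sum of the clients' distances to the facility. They also propose truthful algorithms for private client locations, without approximation guarantees.

The experiments of [1] compare algorithms by the *decrease* in cost. This is what the planner buys with the new edges, and a guarantee on the remaining cost says little about it. For example, take a path s, u, v with the facility at s, and attach n leaves to v, each holding one client. The edge (s, v) lowers TAC from 3n to 2n. An edge from s to a leaf lowers it only to 3n − 2. For k = 1, the second solution is a 3/2-approximation for TAC, yet it delivers a 2/n fraction of the possible decrease.

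With public locations, maximizing the decrease is a monotone submodular problem (see (1) below), so the greedy algorithm obtains a 1 − 1/e fraction of it [3]. We ask: *how much of the optimal decrease can a truthful algorithm guarantee?*

### A. Our Contributions

Following Qin, Fang, and Liu [4], we call the worst-case ratio of the optimal decrease to the achieved decrease the *improvement ratio*. The truthful algorithms of [1] have improvement ratio Ω(n/k) (Proposition 2). Our algorithms are randomized, truthful in expectation, and add at most k edges. Let m be the number of nodes and Δ the eccentricity of the facility.

1) On trees, we achieve ratio O(log n) for every k (Theorem 5). The algorithm solves one monotone equation in one variable and then rounds a flow.

2) Every truthful algorithm has ratio Ω(log(n/k)) on some tree (Theorem 6). Thus the optimal ratio on trees is Θ(log n) when k ≤ n^{1−ε} for a fixed ε > 0.

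3) On general networks, we obtain the following.
   - For k ≥ log₂ m, we achieve ratio O(Δ² log m) in time 2^k·poly(n, m). For constant Δ, we achieve a ratio polylogarithmic in m for every k (Theorem 9).
   - With no assumption on Δ or k, we achieve ratio O(√(n/k) log²(nm)) in time m^{O(k)}·poly(n) (Theorem 11).

We do not determine the optimal ratio on general networks.

### B. Related Works

**Facility Accessibility Improvement Problems.** The guarantees in [1], and those of Meyerson and Tagiku [5] on which they build, concern the remaining cost. Har-Peled and Robson [6] approximate the benefit of added edges for average dilation, without incentives.

**Mechanism Design with a Prelocated Facility.** Chan and Wang [7] study the truthful placement of one shortcut on a line. The closest work is [4], which introduces the improvement ratio for adding one facility on the real line. For total cost, it obtains a deterministic ratio of n/2 when all agents lie on one side of the existing facility. That model is continuous and corresponds to a link of length zero. We are not aware of an earlier sublinear guarantee for total cost, or of a study of this ratio for several edges on networks.

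**Money Burning and Verification.** Several of our tools have earlier sources. Our lower bound adapts the exponential-distribution argument of Hartline and Roughgarden [8]. Weighting outcomes by a logarithmic power of their welfare appears in the work of Fotakis et al. [9], [10]. Algorithm 2 samples an outcome together with a tuple of its supporters, as the Power mechanism of [10] does. That mechanism verifies the sampled agents, whereas we have no verification and compensate them with edges.

Algorithm 3 follows Nissim, Smorodinsky, and Tennenholtz [11] in pairing the exponential mechanism [12] with a component that penalizes lies. Our penalty is a variant of proportional sampling [1], [13], and it does not restrict which edges a client may use.

### C. Outline

Section II defines the problem and examines the existing truthful algorithms. Section III treats trees, and Section IV treats general networks. Section V concludes.

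## II. Preliminaries: Notations and Problems

### A. Notations

Let G = (V, E) be a connected, undirected, unweighted network with m ≥ 3 nodes, distance d, and facility s. The *depth* of a node v is r(v) = d(v, s), and Δ = max_v r(v). We write z⁺ = max{z, 0} and b(v) = (r(v) − 1)⁺.

The clients are N = {1, …, n}, and client i is located at x_i ∈ V. Clients may share a node. We assume 1 ≤ k ≤ n, since otherwise every client can be joined to s.

### B. Maximizing Accessibility Improvement

For a set E′ of new edges, the *saving* at node x and the total improvement are

$$\sigma_x(E')=r(x)-d^{G+E'}(x,s),\qquad W(E')=\sum_{i\in N}\sigma_{x_i}(E').$$

Thus W is the decrease in TAC. Let OPT be its maximum over sets of at most k new edges.

**Lemma 1** ([1, Lemma 1]). *Some optimal solution uses only edges incident to s.*

We identify a node set S with the edges joining s to the nodes of S of depth at least two. A shortest path to s uses at most one such edge, so

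$$\sigma_x(S)=\max_{v\in S}\,\big(b(x)-d(x,v)\big)^+. \tag{1}$$

Empty maxima are zero. In particular, OPT ≤ B, where B = Σ_i b(x_i).

### C. Strategic Aspects

The network is public and the locations are private. An algorithm maps reported locations to a lottery over sets of at most k new edges. Unlike [1], we allow part of the budget to remain unused.

An algorithm is *truthful* if no client can raise the expected saving at her true location by misreporting, whatever the others report. This is the same as being unable to lower her expected distance. It has *improvement ratio* α if OPT ≤ α·E[W] on every profile.

The truthful algorithms of [1] either ignore the reports or join s to sampled reports.

**Proposition 2.** *(a) Joining s to k clients sampled uniformly without replacement is truthful and gives E[W] ≥ kB/n. (b) An algorithm that ignores the reports, or that only joins s to reported nodes, has improvement ratio at least n/(2k) on some tree of depth at most three.*

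*Proof.* (a) The sample does not depend on the reports. A sampled truthful client receives her largest possible saving b(x_i), and an unsampled client has no influence.

(b) In the example of Section I, joining s to k leaves gives W = 2k, while OPT ≥ n.

For an algorithm that ignores the reports, attach n paths of length two to s. A path with no endpoint of a new edge (other than s) receives no saving. Some path contains such an endpoint with probability at most 2k/n. Placing all clients at its end gives E[W] ≤ 2k and OPT = n. □

## III. Truthful Algorithms on Trees

Root the tree at s, and let P(x) be the set of nodes of depth at least two on the path from s to x. Our algorithm selects downward paths and rewards each client for the part of P(x) that they cover.

### A. From Paths to Edges

We divide the depths into *bands*. The band {2} forms class 0. Each interval (2^j, 2^{j+1}] with j ≥ 1 is split into two halves, giving the bands {3}, {4}, {5, 6}, {7, 8}, {9, …, 12}, and so on. These are assigned cyclically to classes 1, 2, 3, 4.

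Within each of these four classes, the interval of a band is the interval of the previous band scaled by 4. The length of a band is at most a third of its largest depth. Two facts follow.

- **(F1)** For every h ≥ 1, fewer than h/2 of the depths 1, …, h lie in the class. It suffices to check this at the end of a band, where the count is below (h/3)(4/3).
- **(F2)** The smallest depths of consecutive bands of the class differ by a factor of at least 2.

**Lemma 3.** *Let C be a union of at most k node-disjoint downward paths whose depths lie in one class. There are at most k new edges that give every node x saving exactly |C ∩ P(x)| for class 0, and exactly 2|C ∩ P(x)| for the other classes.*

*Proof.* For class 0, join C to s and apply (1).

Otherwise, let D(x) = r(x) − 2|C ∩ P(x)|. Then D(s) = 0, D is positive elsewhere by (F1), and D changes by ±1 along every tree edge. Hence the lowest node v of each path has an ancestor u with D(u) = D(v) − 1. This ancestor is not the parent of v, whose value is D(v) + 1. Add the edge (u, v).

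Now D changes by one along every edge. Every node other than s also has a neighbor of smaller value. This is its parent if it lies outside C, the next node if it is a non-lowest node of a path, and u if it is a lowest node. Therefore D is the new distance to s. □

### B. The Algorithm

Let c = ⌈log₂ n⌉ + 1 and define

$$\varphi(t)=\min\{t^c,t\},\qquad \psi(g)=\begin{cases}g,& 0\le g\le 1,\\ 1+\ln g,& g>1.\end{cases}$$

Algorithm 1 charges the budget for g_v at node v, but covers v with probability proportional to ψ(g_v). With this choice of ψ, a marginal unit of budget never becomes less valuable as we descend along a client's path. A client who frees budget by misreporting can then only move it to where it helps her less.

**Algorithm 1** Path Covering (PC)

**Input:** Tree G, facility s, integer k, reported locations
**Output:** At most k new edges

1. For each v with r(v) ≥ 2, let n_v be the number of reports in the subtree of v. If all n_v are zero, return no edges.
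2. Find λ > 0 such that t_v = r(v)n_v/λ and g_v = φ(t_v) satisfy
$$\sum_{v:\,r(v)\ge2}\frac{g_v}{r(v)}=k. \tag{2}$$
3. Set f_v = ψ(g_v)/(4c).
4. Choose class 0 with probability 1/3 and each other class with probability 1/6.
5. Sample C for this class by Lemma 4, and return the edges of Lemma 3.

The left side of (2) decreases continuously and strictly from infinity to zero, so λ exists and is unique.

**Lemma 4.** *For each class, there is a random union C of at most k node-disjoint downward paths in that class such that Pr[v ∈ C] = f_v for every node v of the class.*

*Proof.* We first show that f_v ≤ 1. Suppose t_v ≥ 2. At least r(v)/2 nodes w ∈ P(v) have r(w) ≥ r(v)/2. Each has n_w ≥ n_v, so t_w ≥ 1 and g_w/r(w) = n_w/λ ≥ t_v/r(v). By (2), t_v ≤ 2k. Thus g_v ≤ 2k for all v, and ψ(g_v) ≤ 1 + ln(2n) ≤ 4c.

Consider the forest induced by the class. For a vector y on its nodes, let y(ch v) be the sum of y over the children of v in this forest. Define

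$$e(y)=\sum_v\big(y_v-y(\mathrm{ch}\,v)\big)^+=\sum_{v\text{ root}}y_v+\sum_v\big(y(\mathrm{ch}\,v)-y_v\big)^+. \tag{3}$$

The equality holds because the differences y_v − y(ch v) sum to the total at the roots.

We claim that e(g) ≤ 4ck. The function φ is superadditive, since φ(t)/t is nondecreasing. It also satisfies φ(θt) ≥ θ^c φ(t) for 0 ≤ θ ≤ 1. For a node v of depth j − 1 ≥ 2 with children w in G, this gives

$$g_v\ge(1-1/j)^c\,\varphi(jn_v/\lambda)\ge(1-c/j)\sum_w g_w. \tag{4}$$

Hence (Σ_w g_w − g_v)⁺ ≤ c Σ_w g_w/r(w). By (2), the last sum in (3) is at most ck for y = g.

To bound the total at the roots, let H_j be the sum of g over depth j. By (4), H_j ≤ H_{j−1} + cH_j/j for j ≥ 3. Iterate this from an integer i ∈ (j/2, j], and average over the at least j/2 choices of i. For every j ≥ 2, we get

$$H_j\le(c+2)\sum_{j/2<l\le j}H_l/l.$$

The roots lie at the smallest depths j of the bands of the class. By (F2), the corresponding intervals (j/2, j] are disjoint. The roots therefore contribute at most (c + 2)k, which proves the claim.

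The function ψ is nondecreasing, subadditive, and 1-Lipschitz. Thus (ψ(g_v) − Σ_w ψ(g_w))⁺ ≤ (g_v − Σ_w g_w)⁺, and so e(f) ≤ e(g)/(4c) ≤ k.

Finally, build a flow with throughput f_v at each node v. Send min{f_v, f(ch v)} from v to its children in proportion to their f-values. Send the rest to a sink, and supply missing inflow from a source. This flow has value e(f) ≤ k and respects unit node capacities. By the integrality of network flows, it is a convex combination of integral flows with unit node capacities and value at most k. Each of these consists of at most k node-disjoint downward paths. □

Apart from solving the monotone equation (2), the algorithm uses polynomially many operations in exact real arithmetic.

**Theorem 5.** *On every tree, Algorithm 1 is truthful and has improvement ratio at most 120(⌈log₂ n⌉ + 1).*

*Proof.* By Lemmas 3 and 4, the expected saving at any node x is

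$$\frac1{12c}\sum_{v\in P(x)}\psi(g_v). \tag{5}$$

*Truthfulness.* Let a client at x misreport, and use primes for the resulting values. We may assume that r(x) ≥ 2 and that some report still has depth at least two, since otherwise the lie gives her no saving. We have n′_v ≤ n_v on P(x) and n′_v ≥ n_v elsewhere. We discuss two cases.

- Case 1: λ′ ≥ λ. Then g′_v ≤ g_v on P(x), so (5) does not increase.
- Case 2: λ′ < λ. Let δ_v = (g′_v − g_v)/r(v). These numbers sum to zero by (2), and they are nonnegative outside P(x). Hence Σ_{v∈P(x)} δ_v ≤ 0.

To finish Case 2, descend along P(x). The ratio n′_v/n_v equals 1 until the reported path departs from P(x), and equals 1 − 1/n_v afterwards. Since n_v is nonincreasing, so is t′_v/t_v. Thus δ_v is nonnegative on an initial part of P(x) and nonpositive on the rest.

On the other hand,

$$\mu_v:=r(v)\,\frac{d\psi}{dg}(g_v)=\min\{r(v),\lambda/n_v\}$$

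is nondecreasing along P(x). So some μ ≥ 0 satisfies (μ_v − μ)δ_v ≤ 0 throughout P(x). By the concavity of ψ,

$$\sum_{v\in P(x)}\big(\psi(g'_v)-\psi(g_v)\big)\le\sum_{v\in P(x)}\mu_v\delta_v\le\mu\sum_{v\in P(x)}\delta_v\le0.$$

*Improvement ratio.* Assume OPT > 0. Let A = Σ_v n_vψ(g_v), so that E[W] = A/(12c).

A node with 0 < t_v < 1/2 has depth below λ/2. Each client has at most λ/2 such nodes on her path, so their counts n_v sum to at most nλ/2. Each satisfies g_v/r(v) = n_v t_v^{c−1}/λ. Together they contribute at most n2^{−c} ≤ 1/2 to (2).

Every node with t_v ≥ 1/2 satisfies n_vψ(g_v) ≥ λg_v/(2r(v)). Therefore

$$A\ge\frac\lambda2\Big(k-\frac12\Big)\ge\frac{\lambda k}4.$$

By Lemma 1, take an optimal node set S of at most k nodes of depth at least two. For v ∈ S, let Q(v) consist of the nodes of P(v) deeper than (r(v) + 1)/2. If the paths from s to x and to v separate at depth j, then

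$$\sigma_x(\{v\})=(2j-r(v)-1)^+\le2|P(x)\cap Q(v)|.$$

Hence OPT ≤ 2Σ_{w∈Q} n_w, where Q is the union of the sets Q(v).

The nodes with t_w ≥ 1 contribute at most A to Σ_{w∈Q} n_w. Every other node has n_w < λ/r(w). Since |Q(v)| ≤ r(v)/2, we have Σ_{w∈Q(v)} 1/r(w) ≤ 1, so these nodes contribute at most λk. It follows that OPT ≤ 2(A + λk) ≤ 10A = 120c·E[W]. □

### C. A Lower Bound

**Theorem 6.** *Let j = ⌊log₂(n/k)⌋. On the tree formed by attaching n paths of length j + 1 to s, every truthful algorithm has improvement ratio at least j/16.*

*Proof.* Place client i on path i at an independent random depth r_i, where Pr[r_i ≥ t] = 2^{1−t} for 1 ≤ t ≤ j + 1. Note that Pr[r_i ≥ t] ≤ 2 Pr[r_i = t].

Call a path *touched* if one of its nodes other than s is an endpoint of a new edge. At most 2k paths are touched, and untouched paths receive no saving.

Fix the other reports. When client i truthfully reports depth t, let U(t) be her expected saving and q(t) the probability that her path is touched. Savings at adjacent nodes differ by at most 2. A client at depth t − 1 could report depth t, so truthfulness gives U(t − 1) ≥ U(t) − 2q(t). Since U(1) = 0,

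$$\mathbb E[U(r_i)]\le2\sum_t\Pr[r_i\ge t]\,q(t)\le4\,\mathbb E[q(r_i)].$$

Averaging over the other reports and summing over the clients gives E[W] ≤ 8k.

Now form k disjoint groups of 2^j clients. Each group contains a client of depth j + 1 with probability at least 1 − 1/e > 1/2. Joining one such client per group to s shows that E[OPT] ≥ kj/2. □

## IV. Truthful Algorithms on General Networks

On a general network, a client can hide her interest in one edge while still supporting another, and the ordering used in Theorem 5 is lost. We give two ways to remove this incentive. The first compensates the clients who determine the outcome. The second limits each client's influence and penalizes lies.

### A. Networks of Small Eccentricity

Write x ⪯ z if x lies on a shortest path from s to z, that is, r(z) = r(x) + d(x, z). This is a partial order. For s ≠ x ⪯ z, equation (1) and the triangle inequality give

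$$0\le\sigma_z(S)-\sigma_x(S)\le2\big(r(z)-r(x)\big). \tag{6}$$

We compensate clients with edges that save exactly one step.

**Lemma 7.** *Let X be a set of nodes of depth at least two, and let Y = {z : x ⪯ z for some x ∈ X}. There are at most |X| new edges that give saving 1 on Y and saving 0 elsewhere.*

We call these edges the *unit shortcuts* for X.

*Proof.* Join each minimal x ∈ X to a node u ⪯ x of depth r(x) − 2. By minimality, u ∉ Y. Let D = r − 1_Y. Every node z now has a path of length D(z) to s.

If an old edge goes from a node of Y to a deeper node, that node also lies in Y. Hence D changes by at most one along every old edge. It changes by exactly one along each new edge. Since D(s) = 0, no path from z to s is shorter than D(z). □

Fix integers 1 ≤ ℓ ≤ k and p ≥ 1. A *compensation rule* takes a tuple S ∈ V^ℓ and a set X of at most p nodes that have positive saving under S. It returns a lottery over sets of at most k new edges.

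**Algorithm 2** Sample and Compensate (SC)

**Input:** Network G, facility s, reported locations, integers ℓ and p, a compensation rule
**Output:** At most k new edges

1. Call (S, T) ∈ V^ℓ × N^p *admissible* if σ_{x_j}(S) > 0 for every entry j of T. If no pair is admissible, return no edges.
2. Choose an admissible pair uniformly at random.
3. Apply the rule to S and X = {x_j : j ∈ T}.

**Lemma 8.** *Suppose there are a function U on V and a number β > 0 such that, for all S and X, the expected saving at z under the rule is*

*(a) at most U(z), with equality if z ∈ X;*

*(b) zero if σ_z(S) = 0;*

*(c) at least βσ_z(S).*

*Then Algorithm 2 is truthful and has improvement ratio at most Δ(k/ℓ)m^{ℓ/p}/β.*

*Proof.* Let client i be at x. The admissible pairs that omit i, and their lotteries, do not depend on her report. Let there be Z of them, and let A ≤ U(x)Z be the sum of her expected savings over them.

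Suppose J admissible pairs contain i when she is truthful. By (a), her expected saving is (A + U(x)J)/(Z + J).

After a lie, let J′ be the number of admissible pairs that contain i and have σ_x(S) > 0. These pairs are also admissible under the truth, so J′ ≤ J. By (b), all other pairs containing i give her nothing. If Z + J′ = 0, her saving is zero. Otherwise it is at most

$$\frac{A+U(x)J'}{Z+J'}\le\frac{A+U(x)J}{Z+J}.$$

This proves truthfulness.

For the ratio, let ν(S) count the clients with positive saving under S, and let ν* be its maximum over V^ℓ. At least OPT/Δ clients gain from an optimal node set. Keeping its best ℓ nodes shows that ν* ≥ ℓ·OPT/(kΔ).

The algorithm draws S with probability proportional to ν(S)^p. By the power mean inequality,

$$\mathbb E[\nu(S)]=\frac{\sum_S\nu(S)^{p+1}}{\sum_S\nu(S)^p}\ge\Big(m^{-\ell}\sum_S\nu(S)^p\Big)^{1/p}\ge m^{-\ell/p}\nu^*.$$

Savings are integers, so (c) gives E[W] ≥ β·E[ν(S)]. □

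**Theorem 9.** *On every network, there are truthful algorithms with the following improvement ratios.*

*(i) For k ≥ log₂ m: at most 4Δ(2Δ + 1) log₂ m, in time 2^k·poly(n, m).*

*(ii) For every k: at most 2kΔ(⌈log₂ m⌉ + 1)^{Δ+1}, in polynomial time.*

*In particular, for constant Δ, ratio O(log^{Δ+2} m) is achievable for every k.*

*Proof.* (i) Take p = k, ℓ = ⌊k/log₂ m⌋, and β = 1/(2Δ + 1). Draw t uniformly from {0, 1, …, 2Δ}. If t = 0, join S to s. Otherwise, add the unit shortcuts for

$$\{x\in X:\ t\le2r(x)-\sigma_x(S)\}.$$

By Lemma 7, the expected saving at z is

$$\beta\Big(\sigma_z(S)+\max_{x\in X,\ x\preceq z}\big(2r(x)-\sigma_x(S)\big)\Big).$$

By (6), this is at most U(z) = 2βr(z), with equality for z ∈ X. If σ_z(S) = 0, then (6) shows that no x ∈ X satisfies x ⪯ z. Thus (a)–(c) hold. The ratio follows from k/ℓ ≤ 2 log₂ m and m^{ℓ/p} ≤ 2.

(ii) Take ℓ = 1, p = ⌈log₂ m⌉, and β = (p + 1)^{−Δ−1}. In order of increasing depth, define for x ∈ X

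$$y_x=(p+1)^{r(x)}-\sigma_x(S)-\sum_{x'\in X,\ x'\prec x}y_{x'}.$$

For z ≠ s, we have σ_z(S) ≤ r(z) − 1 ≤ (p + 1)^{r(z)−1}. Since |X| ≤ p, induction on depth gives

$$\sigma_z(S)+\sum_{x\in X,\ x\prec z}y_x\le(p+1)^{r(z)}\quad\text{and}\quad0\le y_x\le(p+1)^{r(x)}.$$

Join S to s with probability β. For each x ∈ X, add instead the unit shortcut for {x} with probability βy_x. These probabilities sum to at most one, and with the remaining probability we add nothing. Property (a) holds with U(z) = β(p + 1)^{r(z)}, and (b) and (c) hold as before.

In both parts, sampling only requires computing ν on V^ℓ. This set has size at most 2^k in (i) and size m in (ii). For the last statement, use (ii) when k < log₂ m and (i) otherwise. □

### B. Arbitrary Networks

Let ℓ = max{1, ⌊k/2⌋}. For a power of two h ≥ 1, let V_h = {v : h ≤ b(v) < 2h}. Let 𝒮_h be the family of subsets of V_h of size at most ℓ, so that |𝒮_h| ≤ m^ℓ. Since b is 1-Lipschitz, every S ∈ 𝒮_h satisfies

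$$\sigma_x(S)<2h\ \text{ for all }x,\qquad \sigma_x(S)=0\ \text{ if }b(x)\le h/2. \tag{7}$$

**Algorithm 3** Penalized Exponential Sampling (PES)

**Input:** Network G, facility s, integer k, reported locations, parameters h and M > 0
**Output:** At most k new edges

1. Set w_i = min{b(x_i), h/2} and Z = M + Σ_i w_i.
2. Form R by ℓ independent draws. Each draw gives x_i with probability w_i/Z and nothing with probability M/Z.
3. Independently, with probability M/(16Z), draw S ∈ 𝒮_h with probability proportional to exp(ℓW(S)/M). Otherwise set S = ∅.
4. If k ≥ 2, join R ∪ S to s. If k = 1, join either R or S to s, each with probability 1/2.

**Lemma 10.** *For fixed h and M, Algorithm 3 is truthful.*

*Proof.* Let a client at x report y. Write b = b(x) and δ = d(x, y), let w be her truthful weight, and use primes for values after the lie. Assume b > 0.

For real t ∈ [0, b), let π(t) be the probability that one draw in Step 2 lies within distance t of x. Let q(t) be the probability that S contains a node within distance t of x. Put ε(t) = (q′(t) − q(t))⁺. We claim that

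$$I(\tau):=\int_0^\tau(\pi-\pi')\,dt\ \ge\ \frac4\ell\int_0^\tau\varepsilon\,dt\qquad(0\le\tau\le b). \tag{8}$$

Let Y be the sum of w_j(τ − d(x, x_j))⁺ over the other clients. Then Y ≤ τ(Z − M − w) and

$$I(\tau)=\frac{w\tau+Y}{Z}-\frac{w'(\tau-\delta)^++Y}{Z'}.$$

If w′ ≤ w, this expression is nonincreasing in Y. Substituting the upper bound on Y gives

$$I(\tau)\ge\tau M\Big(\frac1{Z'}-\frac1Z\Big)+\frac{w'\min\{\delta,\tau\}}{Z'}. \tag{9}$$

We discuss three cases.

*Case 1: b ≤ h/2.* By (7), q = q′ = 0, so we need only I(τ) ≥ 0. If w′ ≤ w, this follows from (9). Otherwise Z′ > Z and w′ ≤ b + δ. Then w′(τ − δ)⁺ ≤ bτ = wτ, and again I(τ) ≥ 0.

*Case 2: b > h/2 ≥ b(y).* Here w′ ≤ w. By (7), the lie multiplies the weight of each S ∈ 𝒮_h by exp(−ℓσ_x(S)/M), a decreasing function of σ_x(S). Conditional on a draw being made in Step 3, the event σ_x(S) ≥ b − t therefore becomes no more likely. Hence ε(t) ≤ (M/16)(1/Z′ − 1/Z), and (8) follows from (9).

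*Case 3: b > h/2 and b(y) > h/2.* Here w′ = w = h/2 and Z′ = Z. The lie multiplies the weights by exp(ξ(S)), where |ξ| ≤ 2ℓ min{δ, h}/M by (1) and (7).

Interpolate using the multipliers exp(θξ) for 0 ≤ θ ≤ 1. The derivative of the probability of an event is the covariance of its indicator with ξ, which is at most max|ξ|/2. Thus ε(t) ≤ ℓ min{δ, h}/(16Z). By (7), ε(t) = 0 for t ≤ b − 2h. The right side of (8) is therefore at most

$$\frac{\min\{\delta,h\}\min\{\tau,2h\}}{4Z}\le\frac{h\min\{\delta,\tau\}}{2Z}\le I(\tau),$$

where the last step is (9). This proves (8).

For k = 1, her expected saving is ½∫₀^b (π + q) dt, so (8) with τ = b suffices.

For k ≥ 2, it is b − ∫₀^b (1 − π)^ℓ(1 − q) dt. Since q and ε are at most 1/16,

$$1-q'\ge(1-q)(1-2\varepsilon)\ge(1-q)e^{-4\varepsilon}\ge(1-q)(1-4\varepsilon/\ell)^\ell.$$

We also have (1 − π′)(1 − 4ε/ℓ) ≥ 1 − π′ − 4ε/ℓ. The convexity of the ℓ-th power then gives

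$$(1-\pi')^\ell(1-q')-(1-\pi)^\ell(1-q)\ge\omega\cdot(\pi-\pi'-4\varepsilon/\ell),$$

where ω = ℓ(1 − q)(1 − π)^{ℓ−1}.

The function ω is nonnegative and nonincreasing in t. Up to a null set, it is thus a nonnegative combination of indicators of intervals [0, τ]. By (8), the right side has nonnegative integral over [0, b], so the lie does not help. □

**Theorem 11.** *On every network and for every k, there is a truthful algorithm with improvement ratio O(√(n/k) log²(nm)). It runs in time m^{O(k)}·poly(n) in exact real arithmetic.*

*Proof.* With probability 1/2, use the uniform sampling of Proposition 2. Otherwise run Algorithm 3, with h and M chosen independently and uniformly among the powers of two in [1, m] and [1/(4m), nm], respectively. These choices ignore the reports, so the mixture is truthful.

Let L = log(nm), and let W_h be the maximum of W over 𝒮_h. Some ℓ nodes of an optimal node set achieve at least (ℓ/k)OPT ≥ OPT/3. Splitting them among the sets V_h shows that Σ_h W_h ≥ OPT/3.

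The exponential distribution in Step 3 has entropy at most ℓ ln m. The logarithm of its normalizing sum is at least ℓW_h/M, and it equals the entropy plus ℓE[W(S)]/M. So this distribution has expected improvement at least W_h − M ln m.

If W_h > 0, then 1 ≤ W_h ≤ B ≤ nm, and some allowed M lies in (W_h/(4 ln m), W_h/(2 ln m)]. For this M we have Z ≤ M + B ≤ 2B. Algorithm 3 then achieves expected improvement at least

$$\frac12\cdot\frac{M}{16Z}\cdot\frac{W_h}{2}\ge\frac{W_h^2}{512\,B\ln m}.$$

There are O(L²) parameter pairs, and Σ_h W_h² = Ω(OPT²/L) by the Cauchy–Schwarz inequality. Adding the contribution of uniform sampling and applying the AM–GM inequality gives

$$\mathbb E[W]\ge\frac{kB}{2n}+\Omega\Big(\frac{OPT^2}{BL^4}\Big)=\Omega\Big(\frac{OPT}{L^2}\sqrt{\frac kn}\Big).\qquad\square$$

Since B is at most the initial TAC, the proof also bounds the percentage decrease reported in [1]. If k edges can remove a fraction ρ of TAC, this algorithm removes an expected fraction Ω(ρ²/log⁴(nm)).

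## V. Conclusions

We studied how much of the optimal decrease in TAC can be obtained when client locations are private. On trees, the loss is Θ(log n) when k ≤ n^{1−ε} for a fixed ε > 0. On general networks, it is polylogarithmic in m when the facility has constant eccentricity, or when the eccentricity is polylogarithmic and k ≥ log₂ m. It is O(√(n/k) log²(nm)) in all cases.

The main open question is whether a polylogarithmic ratio is possible on every network. It also remains open whether O(1 + log(n/k)) is achievable on trees for k close to n, and whether the guarantees of Theorems 9(i) and 11 can be attained in polynomial time for all k.
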